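# Datalog with Duplicates: Trading Strata for a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bag semantics a recursive program computes numbers, and bag difference (monus) lets it compare them. We ask how many strata of difference a Boolean query needs in Datalog and in warded Datalog$^\pm$.

On unordered databases, duplicates need not save even one stratum. For every $k$, some first-order query that takes $k+1$ strata of ordinary negation is not expressible with $k$ strata, whatever functions are applied to the multiplicities between them.

This changes when the database has a *clock*, a successor chain of fresh constants unrelated to the data. Suppose its length is at least the number of data elements and every input multiplicity. Then every stratified program with monus is equivalent to one comparison of two derivation counts in a positive Datalog program. These comparisons express exactly the queries that reduce to PosSLP in fixed-point logic with counting, and hence all queries of that logic.

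For short clocks we find an exact trade-off, on duplicate-free databases with $n$ data elements and with arbitrary functions between strata. There, $k$ strata express all first-order queries if the clock length is at least a fixed positive power of the $k$-fold iterated logarithm of $n$. They do not if only a subpolynomial function of that logarithm is guaranteed.

## 1 Introduction

A query evaluated with duplicates attaches a number to each tuple. In Datalog, this number counts derivation trees [17]. Bertossi, Gottlob and Pichler [5] extended this semantics to warded Datalog$^\pm$ with stratified negation, by giving each derived tuple an identifier. Their framework covers the all-or-nothing difference, which only asks whether a multiplicity is zero. It leaves out the monus difference and the minimum-based intersection, and they show that Datalog with stratified negation can represent neither.

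In this paper we add the missing operations and ask how often they must be used. Counts can cancel, so a program may record the absence of a tuple arithmetically and test for it much later. *Can all differences be postponed to the end of the program? If not, do duplicates at least reduce the number of strata?*

Under set semantics the strata form a strict hierarchy that does not exhaust fixed-point logic. This was shown by Dahlhaus [8] and Kolaitis [14], using the game trees of Chandra and Harel [7]. Those arguments do not control derivation counts. The locality theorems for aggregate languages [12] concern non-recursive queries and cannot separate first-order ones. In the other direction, Grädel and Otto [10] obtained fixed-point logic with counting (FPC) by allowing counting terms inside Datalog recursion. Our programs have no such terms, and a multiplicity can be inspected only after the recursion has finished.

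The answer turns out to depend on a resource that carries no information about the data, namely a successor chain along which a program can iterate. Without such a clock, the hierarchy is as strict as it is for sets. With a long clock, it collapses to one subtraction, although the data remain unordered.

The collapse uses a recent theorem of Meiburg [15]: adaptive calls to the problem PosSLP of [1] can be merged into one call. That theorem concerns strings, and so ordered inputs. Our contribution at this point is to dispense with the order.

**Structure and main results.** Section 2 fixes the language, and Section 7 lists open problems. Complete proofs are in the appendices.

- In Section 3, we rewrite every warded program into plain Datalog with the same multiplicities of ground atoms.
- In Section 4, we give first-order queries that are expressible with $k+1$ strata of negation, but not with $k$ strata and arbitrary functions of multiplicities. Hence some fixed-point query is not expressible at all without a clock.
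- In Section 5, we show that, with a long clock, three classes of Boolean queries coincide: stratified programs with monus, single comparisons, and FPC-reductions to PosSLP.
- In Section 6, we determine, up to a polynomial, the clock length with which $k$ strata and arbitrary functions express first-order logic on duplicate-free databases.

## 2 Preliminaries

Multiplicities lie in $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$. The *monus* $a\ominus b$ is the least $c$ with $a\le b+c$.

A database assigns multiplicities to the ground atoms over a finite non-empty domain. A duplicate-free relation $\mathit{Dom}$ lists that domain. Input databases have finite multiplicities, while intermediate results may have infinite ones.

### 2.1 Bag Semantics for Warded Datalog$^\pm$

Rules have no constants and one head atom, which may contain existential variables. Extensional predicates do not occur in heads. Bodies may be empty, and a rule listed twice counts twice.

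The *affected* positions form the least set with two properties. It contains the positions of existential variables. It also contains each head position whose variable occurs in the body only at affected positions.

A body variable is *harmless* if it occurs at a non-affected body position, and *harmful* otherwise. A harmful variable that occurs in the head is *dangerous*. A program is *warded* if every rule with dangerous variables has a body atom, the *ward*, that contains all of them and shares only harmless variables with the other body atoms.

*Derivations* and their conclusions are defined inductively.

1. Each copy of a database fact is a derivation, with that fact as its conclusion.
2. Let $\rho$ have body $A_1,\dots,A_r$, and let $h$ map each $A_i$ to the conclusion of a derivation $t_i$. Then $t=\rho(t_1,\dots,t_r)$ is a derivation. Its conclusion is $h(\mathit{head}(\rho))$, with each existential variable $z$ replaced by a null $\langle t,z\rangle$. This null is *born at* $t$.

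The multiplicity of a ground atom is its number of derivations. This is the program-based bag semantics of [5], whose tuple identifiers name exactly the derivations. For Datalog it is the derivation-tree semantics.

**Example 1.** Take the rules $\exists z\,R(x,z)\leftarrow P(x)$ and $S(x)\leftarrow R(x,z),R(x,z)$, and three copies of $P(a)$. Each copy creates its own null, so $S(a)$ has multiplicity 3. Dropping the second argument of $R$ would give 9. □

### 2.2 Strata and Clocks

A *pointwise definition* has the form $H(\bar x):=f(A_1,\dots,A_r)$. Here $f:\mathbb N_\infty^r\to\mathbb N_\infty$, and the $A_i$ are atoms or equalities over $\bar x$. For each tuple of domain elements, it applies $f$ to the multiplicities of the $A_i$. An equality has multiplicity 0 or 1.

**Definition 2.** A *$k$-stratum program* is a sequence $C_0,\Pi_1,C_1,\dots,\Pi_k,C_k$. Each $\Pi_i$ is a negation-free warded program, and each $C_i$ is a finite list of pointwise definitions. Every step defines new predicates and reads the ground atoms of earlier ones. The program accepts if a nullary atom $\mathit{Goal}$ has positive multiplicity.

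It is a *monus program* if every $f$ is a term over $0,1,+,\cdot,\ominus,\min$. It is a *comparison program* if it consists of one plain Datalog program followed by $\mathit{Goal}:=A\ominus B$, for nullary $A$ and $B$. □

Monus programs include duplicate elimination, $\min(a,1)$, and all-or-nothing difference, $a\cdot(1\ominus b)$. A program of [5] with $k$ strata of ground negation is a $k$-stratum monus program. To see this, replace $\neg B$ by a predicate defined as $1\ominus B$, and put a renamed copy of the rules of strata $1,\dots,i$ into $\Pi_i$.

**Example 3.** On duplicate-free databases, $\exists x\,(R(x)\wedge\neg S(x))$ is expressed by the comparison program with rules $A\leftarrow R(x)$ and $B\leftarrow R(x),S(x)$. □

A *clock of length* $m\ge1$ adds fresh constants $0,\dots,m$ to the domain. It also adds duplicate-free relations $\mathit{Zero}$, $\mathit{Last}$ and $\mathit{Succ}$ on these constants, and a duplicate-free relation $\mathit{Data}$ listing the $n\ge1$ original elements. The clock is *long* if $m\ge n$ and $m$ bounds all input multiplicities. First-order queries always refer to the data part.

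We write $\exp_k$ for the $k$-fold iterate of $x\mapsto 2^x$, and $\log^{(k)}$ for that of $x\mapsto\max(1,\log_2x)$. An induction on $k\ge1$ gives

$$\exp_k(dx)\ge\exp_k(x)^d\qquad\text{for all integers }d\ge1\text{ and all }x\ge1.\tag{1}$$

## 3 From Warded Datalog$^\pm$ back to Datalog

Under set semantics, warded queries can be rewritten into Datalog [4]. Example 1 shows that multiplicities need more care, because a join on a null forces two subderivations to coincide.

**Theorem 4.** *For every negation-free warded program $\Pi$ there is a Datalog program, which may use $\mathit{Dom}$, that gives every ground atom over the predicates of $\Pi$ the same multiplicity as $\Pi$ does. This holds also for databases with infinite multiplicities.*

*Proof Idea.* Following wards arranges all derivations in one tree, like the warded forest of [3]. Atoms that share a null lie below the node where it is born. We count the matches of bounded conjunctions by descending this tree, and keep atoms together while they share a null that is yet to be born. The grouping parallels the witness trees of [5]. □

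From now on we may assume that every stratum is a Datalog program.

## 4 The Hierarchy without a Clock

Consider a binary relation $E$ and unary relations $\mathit{Mark}$ and $\mathit{Root}$. Define

$$\varphi_0(x)=\mathit{Mark}(x),\qquad \varphi_{j+1}(x)=\exists y\,\big(E(x,y)\wedge\neg\exists z\,(E(y,z)\wedge\varphi_j(z))\big),$$

and let $Q_k=\exists x\,(\mathit{Root}(x)\wedge\varphi_k(x))$.

**Theorem 5.** *Let $k\ge1$. The query $Q_k$ is expressible in Datalog with $k+1$ strata of negation. No $k$-stratum program expresses it on duplicate-free databases without a clock, even on trees.*

The pointwise functions are unrestricted here and need not be computable. The case $k=1$ is reminiscent of the one-in-a-box theorem for perceptrons [16]. To pass through further strata, we need two trees on which a whole stratum produces exactly the same counts.

**Example 6.** Let a root have three children, with four leaves each. In one tree the children have $0,3,3$ marked leaves, and in another they have $1,1,4$. Only the first root satisfies $\varphi_1$. Yet the two sequences have the same sum and the same sum of squares, so counting pairs of nodes does not reveal the difference. □

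Such sequences are solutions of the Prouhet–Tarry–Escott problem. The classical pigeonhole argument (see [6]) provides small ones.

**Lemma 7.** *Let $N\ge1$ and $M=16(N+1)^4$. There are $a^0,a^1\in\{0,\dots,M\}^r$, with $1\le r\le M$, that have equal power sums for the exponents $1,\dots,N$, and such that $0$ occurs in $a^1$ but not in $a^0$.*

We build trees $T_j^\tau$ for $\tau\in\{0,1\}$. The tree $T_0^1$ is a marked node, and $T_0^0$ is an unmarked node. For $T_{j+1}^\tau$, choose a number $N_{j+1}$ and apply Lemma 7 to it. The root gets $r$ children, and each of these gets $M$ children. Below the $i$-th child, $a_i^\tau$ of them are roots of copies of $T_j^1$, and the others are roots of copies of $T_j^0$.

By induction, the root of $T_j^\tau$ has height $2j$ and satisfies $\varphi_j$ iff $\tau=1$. Both trees have the same size $s_j$.

Let $D^\tau$ be the database of $T_k^\tau$, with edges directed away from the root. For later use, we allow both databases to carry a clock of the same length $m$. We put $m=0$ if there is none.

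We need the following notions.

- A *$j$-block* is a subtree whose root has height $2j$.
- The *$j$-hull* of a tuple consists of its tree nodes, their ancestors, and all $j$-blocks that contain one of its components.
- Two tuples have the same *$j$-type* if they have the same clock values in the same positions, and an isomorphism of their $j$-hulls, as marked rooted trees, matches the other components.
- A predicate is *$j$-determined* if, across $D^0$ and $D^1$, the multiplicity of a tuple depends only on its $j$-type.
- The *$(j,N)$-census* of $\bar a$ records, for each $j$-type, the number of tuples $\bar b$ of length at most $N$ such that $\bar a\bar b$ has that type.

**Lemma 8.** *Let $j<k$, and let $\Pi$ be a Datalog program whose extensional predicates are $j$-determined. There is a number $N$ such that, across $D^0$ and $D^1$, the multiplicity of $P(\bar a)$ depends only on $P$ and the $(j,N)$-census of $\bar a$. It depends only on $\Pi,k,s_j,m$, and $N\le2^{(s_j+m+2)^C}$ for a constant $C=C(\Pi,k)$.*

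**Lemma 9.** *Tuples of the same $(j+1)$-type have the same $(j,N_{j+1})$-census.*

*Proof Idea for Theorem 5.* The number $N$ of Lemma 8 does not depend on the upper levels of the trees. We may therefore choose $N_{j+1}$ to defeat stratum $j+1$. By induction, everything computed after $j$ strata is $j$-determined. So $\mathit{Goal}$ has the same multiplicity in $D^0$ and $D^1$. □

**Corollary 10.** *Some Boolean query of least fixed-point logic is expressed by no program, with any number of strata, on databases without a clock.*

## 5 The Collapse with a Long Clock

On a database with a long clock, FPC is inflationary fixed-point logic with the clock as its number sort. Besides equalities and atoms, it has formulas $\#y.\varphi=i$ and $\mathit{mult}(R(\bar x))=i$, where $i$ is a clock variable. On duplicate-free databases with $m=n$, this is the usual logic [10, 19].

A *straight-line program* (SLP) is a list of gates. The first has value 1, and each later one is the sum, difference or product of two earlier ones. PosSLP asks whether the last value is positive [1].

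A query is *FPC-reducible to PosSLP* if FPC formulas $\mathit{Add}$, $\mathit{Sub}$ and $\mathit{Mul}$ define an SLP whose last value is positive exactly when the query holds. The gates are the $\ell$-tuples of clock values in lexicographic order, for a fixed $\ell$.

**Theorem 11.** *For a Boolean query on databases with a long clock, the following are equivalent.*

1. *It is expressed by a monus program, with any number of strata.*
2. *It is FPC-reducible to PosSLP.*
3. *It is expressed by a comparison program all of whose multiplicities are finite.*

The main step is to compute with signed fractions inside positive Datalog. Signs are handled by differences of counts, as for gap functions [9].

A function $f:\mathit{Dom}^p\to\mathbb Q$ is *represented* by $p$-ary predicates $F^\pm$ and nullary predicates $\Delta^\pm$, all with finite multiplicities, if

$$\Delta^+>\Delta^-\qquad\text{and}\qquad f(\bar a)=\frac{F^+(\bar a)-F^-(\bar a)}{\Delta^+-\Delta^-}.$$

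All tuples share one denominator. This is what allows summation over an unordered domain.

An operation on functions is *realizable* if some Datalog program turns any representations of its arguments into representations of its results, and produces only finite multiplicities. The operation may also read the database.

**Lemma 12.** *With a clock of any length $m$, the following are realizable:*

- *integer constants, equality, input multiplicities, and the numerical value of a clock element;*
- *rearranging, identifying and adding variables;*
- *$+$, $-$, $\cdot$, and summation over a variable;*
- *division by a positive nullary function.*

*Realizable operations are closed under composition, and under $((m+1)^\ell-1)$-fold iteration for each fixed $\ell$.*

**Lemma 13.** *With a long clock, the characteristic function of every FPC formula is realizable.*

*Proof Idea.* If $u$ is an integer and $|u|\le J$, then $\prod_{j=1}^{J}(1-u^2/j^2)$ is 1 for $u=0$ and 0 otherwise. The clock drives this product, and so replaces a test by arithmetic. □

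For the step from (1) to (2), we evaluate the program on the ordered quotient of the database by its counting types, using a PosSLP oracle. The calls are then merged by the following result.

**Proposition 14 (Meiburg [15, Theorem 17]).** *Every language in $\mathrm P^{\mathrm{PosSLP}}$ has a polynomial-time many-one reduction to PosSLP.*

Since [15] is a recent preprint, Appendix C includes a proof by its method.

**Corollary 15.** *Consider Boolean queries on databases with a long clock.*

1. *Every FPC query is expressed by a comparison program.*
2. *If the data are linearly ordered, comparison programs capture $\mathrm P^{\mathrm{PosSLP}}$.*
3. *Monus programs have the same expressive power as FPC iff $\mathrm{PosSLP}\in\mathrm P$.*

**Example 16.** List the rule $P(x)\leftarrow\mathit{Zero}(x)$ twice, and add $P(y)\leftarrow P(x),P(x),\mathit{Succ}(x,y)$. Then $P(m)$ has multiplicity $2^{2^m}$. The polynomial bound for computing multiplicities in [5] must therefore be read as a bound on arithmetic operations. By Corollary 15, comparing two multiplicities is PosSLP-hard for a fixed Datalog program. □

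## 6 Short Clocks

Between the two extremes, each additional stratum makes up for an exponentially shorter clock.

**Theorem 17.** *Let $k\ge1$.*

1. *For every first-order sentence and every $\varepsilon>0$, some $k$-stratum program with computable pointwise functions expresses the sentence on all duplicate-free databases with $n$ data elements and clock length at least $(\log^{(k)}n)^\varepsilon$.*
2. *For every $k$-stratum program there is $\delta>0$ with the following property. For all large $n$, the program disagrees with $Q_k$ on some duplicate-free database with at most $n$ data elements and clock length $\lfloor(\log^{(k)}n)^\delta\rfloor$.*

In particular, for $k\ge2$ and the databases of part (1), $k$ strata suffice for first-order logic and $k-1$ do not.

*Proof Idea.* Part (2) follows by bounding the size of the trees of Section 4.

For part (1), a clock of length $H$ lets one stratum pack $2^H$ power sums of a multiset into a single multiplicity. If few distinct values occur, these sums determine everything the sentence can see. If many occur, sorting them gives the next stratum an exponentially longer clock. □

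The last pointwise function in part (1) is a decoding procedure and not a monus term. For one stratum it can be avoided.

**Proposition 18.** *For $k=1$, the program in Theorem 17(1) can be chosen to be a comparison program.*

## 7 Conclusions and Future Work

We have determined when the differences in a Datalog program with duplicates can be postponed. Without a clock, even arbitrary functions of multiplicities do not save a stratum on the queries $Q_k$. With a long clock, one final subtraction suffices for every Boolean monus program. Warded existential rules change neither statement.

We do not know whether monus alone achieves Theorem 17(1) for $k\ge2$. It is also open how short a clock may be if all of FPC is to be expressed by one comparison.

## A Proofs for Section 3

**Proof of Theorem 4.** Let $b\ge1$ bound the body lengths. Fix a ward in each rule that has a dangerous variable. The *side* of a rule is its body without the ward, or its whole body if it has no ward.

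By induction on derivations, nulls occur only at affected positions, so harmless variables are always mapped to constants. Every variable that the side shares with the ward or with the head is harmless.

*The tree of all derivations.* If the last rule of $t$ has a ward, the *parent* of $t$ is the subderivation matched to the ward. All other derivations have as parent an extra root $\top$, whose conclusion is a special atom $\top$. "Ancestor" and "descendant" refer to this tree and include the node itself. Copies of facts have no children, since a ward has an affected position.

A null in the conclusion of $t$ is born at $t$ or occurs in the conclusion of its parent. Hence:

> $(\ast)$ A null in the conclusion of $t$ is born at an ancestor $s$ of $t$, and occurs in every conclusion on the path from $s$ to $t$.

*Patterns.* A *pattern* is a pair $(\alpha;\bar\beta)$. Here $\alpha$ is $\top$ or an atom over constants and nulls, and $\bar\beta=\beta_1,\dots,\beta_p$ is a list of at most $b$ atoms over constants, nulls of $\alpha$, and variables.

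Let $t$ have conclusion $\alpha$. A *match below $t$* is a tuple $(t_1,\dots,t_p)$ of descendants of $t$ with conclusions $\mu(\beta_1),\dots,\mu(\beta_p)$, where $\mu$ maps the variables to nulls born at proper descendants of $t$. The tuple determines $\mu$.

Link two entries of $\bar\beta$ if they share a variable. A match of a pattern is then an independent choice of a match for each connected component.

*Steps.* A connected pattern has three kinds of *steps*.

- A *stop step* exists if $\bar\beta$ consists of $\alpha$ alone.
- A *fact step* exists if $\alpha=\top$ and $\bar\beta$ is one ground extensional atom.
- A *rule step* is a triple $(\rho,\eta,\sigma)$ as follows.
  - The rule $\rho$ has a ward iff $\alpha\ne\top$.
  - The map $\eta$ is defined on the body variables. It sends the ward, if there is one, to $\alpha$, and harmless variables to constants. It sends each harmful variable of the side to a constant or to itself.
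  - Let $\gamma$ be $\eta(\mathit{head}(\rho))$ with new nulls for the existential variables. The map $\sigma$ replaces some variables of $\bar\beta$ by these new nulls. All nulls of $\sigma(\bar\beta)$ must occur in $\gamma$.

The children of $t$ that are not facts correspond bijectively to the choices of $\rho$, of $\eta$, and of a match of $(\top;\eta(\mathit{side}))$ below $\top$. Indeed, $\eta$ records the instantiation of the ward and the constants in the side, and the match lists the side derivations. The child has conclusion $\gamma$, once the new nulls are identified with those born at it.

We claim that a match of a connected pattern below $t$ is specified uniquely by exactly one of the following:

- a stop step;
- a fact step and a copy of the fact;
- a rule step, a match of $(\top;\eta(\mathit{side}))$ below $\top$, and a match of $(\gamma;\sigma(\bar\beta))$ below the child so determined.

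Suppose first that some $t_i$ equals $t$. By $(\ast)$, $\beta_i$ has no variables. Connectedness gives $p=1$, so this is a stop step.

Otherwise, $(\ast)$ shows that linked entries are matched below the same child of $t$. So all $t_i$ lie below one child $u$. If $u$ is a fact, we have a fact step. If not, let $\sigma$ be the part of $\mu$ whose values are born at $u$. By $(\ast)$, the other values of $\mu$ are born at proper descendants of $u$, and the nulls of $\alpha$ in $\bar\beta$ occur in the conclusion of $u$. This gives the third case.

Conversely, any such data give a match, from which they are recovered in the way just described. This proves the claim.

*The program.* The *shape* of a pattern is obtained by replacing each occurrence of a constant by a placeholder and disregarding the names of nulls and variables. There are finitely many shapes. We write a connected pattern as a ground atom $[\alpha;\bar\beta]$, with its shape as predicate and its constant occurrences as arguments.

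Each step yields a ground rule with head $[\alpha;\bar\beta]$. Its body is empty for a stop step and is the fact for a fact step. For a rule step, it lists the components of $(\top;\eta(\mathit{side}))$ and of $(\gamma;\sigma(\bar\beta))$.

Fix a shape, the kind of step, $\rho$, $\sigma$, and the set of side variables that $\eta$ leaves in place. There are finitely many such choices. Once one is fixed, the step consists only of constants, subject only to equalities. Write Datalog variables for these constants, identify them as required, and add $\mathit{Dom}(x)$ for each variable $x$. We obtain a finite program whose ground rule instances correspond bijectively to the steps.

*Correctness.* Let $|t|$ be the number of nodes of the derivation $t$, with $|\top|=0$. Give a match below $t$ the weight $\sum_i(|t_i|-|t|)$.

In a rule step with child $u$, we have $|u|=1+|t|+w$, where $w$ is the total size of the side derivations. So all matches in the decomposition have smaller weight. Repeated decomposition therefore maps each match below $t$ to a finite derivation of $[\alpha;\bar\beta]$.

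Every derivation of this atom has exactly one preimage. This follows by induction on its height, simultaneously for all $t$. Its last rule instance gives the step. The subderivations for the side determine the child $u$, and the remaining ones determine the match below $u$.

Finally, the matches of $(\top;P(\bar a))$ are the $\Pi$-derivations of $P(\bar a)$. So it suffices to add $P(\bar x)\leftarrow[\top;P(\bar x)]$ for each intensional $P$. □

## B Proofs for Section 4

**Proof of Lemma 7.** Map each subset of $\{1,\dots,M\}$ to its power sums for the exponents $0,\dots,N$. There are at most $(M+1)^{(N+1)^2}<2^M$ images, so two distinct subsets have the same image.

Remove their common elements. The remaining sets are non-empty and have equal size. Subtract the least element of their union from all elements. By the binomial theorem the power sums still agree, and exactly one of the sets contains 0. □

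**Proof of Lemma 8.** Let $v\ge1$ bound the arities and the number of variables per rule, and let $b\ge2$ bound the body lengths. We first bound the height of the relevant derivations in one database $D^\tau$.

*Colours.* Colour a node of height $2j$ by the isomorphism type of its block, which is $T_j^0$ or $T_j^1$. Colour a higher node by the number of its children of each colour, counted up to $v$. The number of colours is bounded in terms of $v$ and $k$.

Write $\bar a\sim\bar a'$ if the tuples have the same $j$-type via an isomorphism that preserves colours. A class is specified by the coloured hull above the blocks, the positions inside the blocks, and the clock values. So the number of pairs of a predicate and a class is at most $h=(s_j+m+2)^{C'}$, for a constant $C'=C'(\Pi,k)$.

*Extension.* If $\bar a\sim\bar a'$ have length less than $v$, then for every element $e$ there is $e'$ with $\bar ae\sim\bar a'e'$. This is clear if $e$ is a clock value, if $e$ lies in the hull, or if the hull is empty.

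Otherwise, the path from the root to $e$ leaves the hull at a node $u$ of height greater than $2j$. Fewer than $v$ children of $u$ are in the hull. Hence the image of $u$ has a child outside the other hull with the required colour. From there we follow equal colours downwards, and use an isomorphism if we reach a block.

*Heights.* Let $Y_d$ be the set of atoms with a derivation of height at most $d$, and $X_d$ the set of those with one of height at least $d$.

The set $Y_{d+1}$ consists of $Y_0$ and the heads of rule instances with body in $Y_d$. By the extension property, each $Y_d$ is a union of classes. So this chain is constant from $d=h$ on, and $X_0=Y_h$.

The set $X_{d+1}$ consists of the heads of rule instances with body in $X_0$ and at least one body atom in $X_d$. So these sets are also unions of classes, and their chain is constant from $d=h$ on.

Consequently, an atom with a derivation of height greater than $h$ has derivations of unbounded height, and its multiplicity is infinite. Such an atom also has a derivation of height in $[h+1,2h+1]$. To obtain it, keep the first $h+1$ edges of a longest branch. Then replace the subderivation at the end of this path, and all those hanging off it, by derivations of height at most $h$. (A similar window of heights is used in [5].)

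*Counting.* The multiplicity of an atom is thus $\infty$ if it has a derivation of height in $[h+1,2h+1]$. Otherwise it is the number of its derivations of height at most $h$.

Group the derivations of height at most $2h+1$ by their tree of rule labels. Each such tree has at most $N=vb^{2h+2}$ variables. The number of derivations of $P(\bar a)$ with a given tree is a sum, over the assignments $\bar b$ to these variables, of a product of equality tests and extensional multiplicities. Each product depends only on the $j$-type of $\bar a\bar b$. Hence each sum depends only on the census. □

**Proof of Lemma 9.** Put $N=N_{j+1}$. We first show that, for $p\le N$, the trees $T_{j+1}^0$ and $T_{j+1}^1$ contain equally many $p$-tuples of each $j$-type.

The hull of such a tuple contains $q$ children of the root. Below the $s$-th of them it contains $u_s$ copies of $T_j^1$ and $w_s$ copies of $T_j^0$, where $\sum_s(u_s+w_s)\le p$. Order these children and blocks by the first component of the tuple lying in their subtrees. In $T_{j+1}^\tau$, the number of tuples of the given type is then

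$$c\sum_{i_1,\dots,i_q\text{ distinct}}\ \prod_{s=1}^q\,(a^\tau_{i_s})_{u_s}\,(M-a^\tau_{i_s})_{w_s}.$$

Here $(x)_u$ is the falling factorial. The factor $c$ counts the placements of the components inside the chosen blocks and does not depend on $\tau$. The expression is a symmetric polynomial of degree at most $N$ in $a^\tau$. It is therefore a polynomial in the first $N$ power sums, and has the same value for both $\tau$.

Now let $\bar a$ and $\bar a'$ have the same $(j+1)$-type. Above height $2j+2$, the number of children of a node depends only on its height, and is the same in both databases. So the isomorphism of the hulls extends to an isomorphism between the parts of height at least $2j+2$. This pairs up the $(j+1)$-blocks.

Map a tuple $\bar b$ of length at most $N$ piece by piece.

- Keep its clock values.
- Use the extended isomorphism on nodes above the blocks, and on blocks that meet $\bar a$.
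- For each other block, apply a fixed $j$-type-preserving bijection to the subtuple lying in it. Such a bijection exists by the first part.

This is a bijection $\bar b\mapsto\bar b'$ for which $\bar a\bar b$ and $\bar a'\bar b'$ have the same $j$-type. □

**Proof of Theorem 5.** For the upper bound, take the rules

$$S_1(y)\leftarrow E(y,z),\mathit{Mark}(z),\qquad P_j(x)\leftarrow E(x,y),\neg S_j(y),\qquad S_{j+1}(y)\leftarrow E(y,z),P_j(z),$$

together with $\mathit{Goal}\leftarrow\mathit{Root}(x),P_k(x)$. They have $k+1$ strata.

For the lower bound, fix a $k$-stratum program. By Theorem 4, we may assume that its strata are Datalog programs. For $j=0,\dots,k-1$ in turn, let $N_{j+1}$ be the number that Lemma 8 gives for $\Pi_{j+1}$. This is not circular, since that number depends on the trees only through $s_j$.

The input relations and equality are 0-determined. Pointwise definitions preserve $j$-determinacy, and a $j$-determined predicate is $(j+1)$-determined. By Lemmas 8 and 9, $\Pi_{j+1}$ turns $j$-determined inputs into $(j+1)$-determined outputs.

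Hence $\mathit{Goal}$ is $k$-determined. As it is nullary, it has the same multiplicity in $D^0$ and $D^1$. But only $D^1$ satisfies $Q_k$. □

**Proof of Corollary 10.** Let $\Phi(W)$ be the set defined by $\exists y\,(E(x,y)\wedge\neg\exists z\,(E(y,z)\wedge W(z)))$. The operator $W\mapsto\mathit{Mark}\cup\Phi(\Phi(W))$ is positive in $W$.

In our trees, a node of height $4i$ belongs to its least fixed point iff it satisfies $\varphi_{2i}$, by induction on $i$. So the query "a root lies in this fixed point" separates $D^0$ from $D^1$ for every even $k$. Any program can be padded to an even number of strata. □

## C Proofs for Section 5

**Proof of Lemma 12.** Several rules with one head add multiplicities. A join multiplies them, and a projection sums them. An unused variable is introduced by a $\mathit{Dom}$ atom.

Differences of counts are closed under the same operations and under negation, using

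$$(a^+-a^-)(b^+-b^-)=(a^+b^++a^-b^-)-(a^+b^-+a^-b^+).$$

The usual formulas for fractions now give the arithmetic operations, with nullary positive denominators. Equality is given by $\mathit{Eq}(x,x)\leftarrow\mathit{Dom}(x)$. Numerical values are given by

$$\mathit{Val}(y)\leftarrow\mathit{Succ}(x,y),\qquad \mathit{Val}(y)\leftarrow\mathit{Val}(x),\mathit{Succ}(x,y).$$

Composition is the union of programs with disjoint intensional predicates.

For iteration, note that the rules $\mathit{Num}(x)\leftarrow\mathit{Zero}(x)$ and $\mathit{Num}(y)\leftarrow\mathit{Succ}(x,y)$ list the clock values without duplicates. The lexicographic successor on $\ell$-tuples of clock values is defined without duplicates by $\ell$ rules, one for each position at which the increment can occur.

Take the program for one iteration. Add a time tuple $\bar t$ to its intensional predicates and to the predicates representing the iterated arguments. Use the same $\bar t$ throughout each rule, guarded by $\mathit{Num}$ atoms. Then add rules that copy:

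- the initial representations to the inputs at the first time;
- the outputs at each time to the inputs at the next time;
- the inputs at the last time to the result.

By induction on $\bar t$, each time slice has the multiplicities of one run of the original program, and these are finite. □

**Proof of Lemma 13.** We use induction on formulas. The characteristic functions of free relation variables are treated as arguments of the operation.

Let $u(\bar x)$ be integer-valued with $|u|\le2m+1$. Start from $(z,j)=(1,1)$, with $j$ nullary, and iterate

$$(z,j)\mapsto\big(z\cdot(1-u^2/j^2),\ j+1\big)$$

$(m+1)^2-1\ge2m+1$ times. The final $z$ is the characteristic function of $u=0$. So this zero test is realizable.

The domain has at most $2m+1$ elements, and input multiplicities are at most $m$. Hence the zero test applies to

$$R(\bar x),\qquad R(\bar x)-\mathit{Val}(i),\qquad \sum_y\chi_\varphi,\qquad \sum_y\chi_\varphi-\mathit{Val}(i).$$

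With a factor $\mathit{Num}(i)$ where needed, this handles atoms, multiplicity formulas, existential quantifiers and counting formulas. Negation is $1-\chi$, and conjunction is a product.

For a fixed-point formula, first make its individual parameters additional arguments of the relation variable $X$. Then iterate $X\mapsto X+\chi_\varphi-X\chi_\varphi$ from $X=0$. Choose $\ell$ so that the number of iterations is at least the number of tuples. □

**Proof of Proposition 14.** As in [15], we approximate the sign function rationally. The use of such approximations to remove tests goes back to [2].

Unroll the oracle computation into a circuit with $S$ gates, $S$ polynomial, over $1,+,-,\cdot$ and $\theta(x)=[x>0]$. Boolean gates are polynomials. An oracle query, given by instruction bits, is evaluated gate by gate: sum over all possible instructions the instruction bit times its result, and apply $\theta$ at the end. All values are integers of absolute value at most $B=2^{2^S}$, and the output is 0 or 1.

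The function $F(y)=2y/(1+y^2)$ is odd, and maps $[1/\lambda,\lambda]$ into $[1/\lambda,1]$ for $\lambda\ge1$. So $\sqrt\lambda\,F$ maps $[1/\lambda,\lambda]$ into $[1/\sqrt\lambda,\sqrt\lambda]$. Starting from $\lambda=B^2$, we reach $[1/2,2]$ in $S+1$ such steps. The constants are obtained by repeated squaring.

One more application of $F$ gives a value in $[1/2,1]$. Since $0\le1-F(y)\le(1-y)^2$, a further $2S+2$ applications bring the distance from 1 down to at most $\eta=2^{-2^{2S+2}}$. Call the composite function $s$, and replace every $\theta(x)$ by $(1+s(2x-1))/2$.

Suppose the inputs of a gate have error at most $\delta\le1/4$. A ring gate then has error at most $3B\delta$. A replaced $\theta$-gate has error at most $\eta$, because the argument of $s$ has the correct sign and absolute value in $[1/2,B^2]$. By induction, all errors are at most $(3B)^S\eta\le1/4$.

All divisors are positive, so each value can be kept as a numerator and a positive denominator. The numerator of $2\cdot\mathit{output}-1$ is the required PosSLP instance. □

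**Proof of Theorem 11.** The implication from (3) to (1) is trivial.

*From (2) to (3).* By Lemma 13, the characteristic functions of $\mathit{Add}$, $\mathit{Sub}$ and $\mathit{Mul}$ are realizable. Let $I$ be the characteristic function of the first gate. Starting from $X=I$, iterate

$$X(g)\mapsto I(g)+\sum_{i,j}\Big(\mathit{Add}(i,j,g)\big(X(i)+X(j)\big)+\mathit{Sub}(i,j,g)\big(X(i)-X(j)\big)+\mathit{Mul}(i,j,g)X(i)X(j)\Big).$$

After $t$ iterations, the first $t+1$ gates have their correct values. So the value of the last gate is realizable by Lemma 12. Its denominator is positive, so $\mathit{Goal}:=F^+\ominus F^-$ expresses the query.

*From (1) to (2).* Let $C^v$ be first-order logic with counting quantifiers and $v$ variables. We use two known facts.

- For each $v$ and $p\le v$, FPC defines on every finite structure a total preorder on $p$-tuples whose classes are the $C^v$-equivalence classes [10, 19].
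- Every polynomial-time function of an ordered structure is definable in fixed-point logic [13, 20].

Rewrite the strata into Datalog. Apply the first fact to the clocked database, viewed as a structure with the relations $\{(\bar a,i):R(\bar a)\text{ has multiplicity }i\}$ and the clock relations. Take $v$ larger than all arities of this structure and all numbers of variables in rules and pointwise definitions.

The class of a tuple determines its equalities and the input multiplicities of atoms over it. It also determines the class of every tuple selected from its components. If a selection maps a class $K'$ into a class $K$, then every tuple of $K$ has the same number of preimages in $K'$, namely $|K'|/|K|$.

Let $\mathcal I(D)$ be the ordered list of the classes, with their sizes, selection maps, equalities and input multiplicities. It has polynomial size and is FPC-definable over tuples of clock values.

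We evaluate the program from $\mathcal I(D)$ in polynomial time with a PosSLP oracle. For each predicate $P$ and class $K$, we maintain either the symbol $\infty$ or a gate of a growing SLP. Its value is the common multiplicity $X_{P,K}$ of the atoms $P(\bar a)$ with $\bar a\in K$.

A pointwise definition needs a constant number of oracle calls and new gates per class.

Now consider a stratum. By induction on $d$, the number of derivations of height at most $d$ is constant on classes. So, as in [11], the multiplicities are the least solution in $\mathbb N_\infty$ of

$$X_{P,K}=\sum_{\rho}\sum_{K'}\frac{|K'|}{|K|}\prod_{A\in\mathit{body}(\rho)}X_{A,K'}.$$

Here $\rho$ ranges over the rules for $P$, and $K'$ over the classes of assignments to the variables of $\rho$ whose head tuple lies in $K$. The symbol $X_{A,K'}$ denotes the unknown or input value that $K'$ selects for $A$.

We solve this system in the standard way (cf. [11, 18]).

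1. Test the inputs for zero with the oracle, and find the zero unknowns by Boolean iteration.
2. Delete all monomials with a zero factor.
3. In the dependency graph of the remaining monomials, an unknown is infinite iff it reaches a cycle or an infinite input.
4. The other unknowns form an acyclic system, which we append to the SLP.

Thus acceptance is a $\mathrm P^{\mathrm{PosSLP}}$ property of $\mathcal I(D)$. By Proposition 14, it is the positivity of one SLP computable from $\mathcal I(D)$ in polynomial time. Pad this SLP to $(m+1)^\ell$ gates by multiplying by 1. By the second fact, it is FPC-definable. □

**Proof of Corollary 15.** Part (1) follows from Lemma 13.

For part (2), FPC defines exactly the polynomial-time functions on ordered databases [13, 20]. So Theorem 11 yields the queries that are many-one reducible to PosSLP. By Proposition 14, these are the queries in $\mathrm P^{\mathrm{PosSLP}}$.

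For part (3), suppose $\mathrm{PosSLP}\in\mathrm P$. Then positivity of an FPC-defined SLP is FPC-definable, since its gates are ordered. Conversely, PosSLP is expressed by a monus program by part (2), and all FPC queries are in P. □

## D Proofs for Section 6

**Proof of Theorem 17(1).** Write the sentence in prenex form, with $d\ge1$ quantifiers and matrix $\psi$.

The *profile* of a $d$-tuple of data elements is the truth value of $\psi$. The profile of a shorter tuple $\bar a$ is the multiset of the profiles of $\bar ab$, for all data elements $b$. The profile of the empty tuple determines the truth of the sentence. Let $\kappa\le n^d$ be the largest number of distinct profiles among tuples of one length.

*One round.* Suppose we have a duplicate-free acyclic relation $\prec$, on tuples of some fixed length, that contains a path with $H$ nodes. Define polynomials

$$G_t(z)=(1+z)^4+\sum_{s\prec t}G_s(z)^2,\qquad g(z)=\sum_tG_t(z)=\sum_{e=0}^L\gamma_ez^e,$$

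where $L=\deg g$. Then $L\ge2^{H+1}$. All $\gamma_e$ are positive integers, since $g$ is a polynomial in $1+z$ with natural coefficients.

The recurrence translates directly into Datalog rules. For any predicate $Z$ with finite multiplicities, these rules compute $g(Z(\bar x))$. The result is finite because $\prec$ is acyclic.

Let $c_d(\bar a)\in\{0,1\}$ be the truth value of $\psi$, defined in $C_0$. For $p=d-1,\dots,0$, put

$$B_p=1+\sum_{\bar a\in\mathit{Data}^{p+1}}g\big(c_{p+1}(\bar a)\big),\qquad c_p(\bar a)=\sum_{b\in\mathit{Data}}g\big(B_p\,c_{p+1}(\bar ab)\big).$$

One positive Datalog program computes all these numbers, as well as $g(1)$ and $g(g(1)+1)$. The last two determine $g$, because its coefficients are the digits of $g(g(1)+1)$ in base $g(1)+1$.

Let $S_e(\bar a)=\sum_bc_{p+1}(\bar ab)^e$, with $0^0=1$. Then

$$c_p(\bar a)=\sum_{e=0}^L\gamma_eS_e(\bar a)B_p^e\qquad\text{and}\qquad\gamma_eS_e(\bar a)<B_p.$$

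So $c_p(\bar a)$, $B_p$ and $g$ determine $S_0(\bar a),\dots,S_L(\bar a)$.

Let $K$ be the largest number of distinct values taken by one of $c_0,\dots,c_d$. Each $c_p$ is a function of the profile, so $K\le\kappa$. Call the round *faithful* if $K\le L/2$.

By the Vandermonde determinant, two multisets with at most $L/2$ distinct elements each are equal if their power sums $S_0,\dots,S_L$ agree. In a faithful round we can therefore recover from $c_p(\bar a)$ the multiset of the values $c_{p+1}(\bar ab)$. Recursively, we recover the profile of $\bar a$. The recovery uses only $g$ and the $B_p$. It is a finite search, as $S_0$ and $S_1$ bound the multiset.

So a faithful round has $K=\kappa$, and every round satisfies

$$K\ge\min(\kappa,L/2)\ge\min(\kappa,2^H).$$

*The $k$ rounds.* Round $j$ is stratum $\Pi_j$. In round 1, let $\prec$ be the lexicographic successor on $\ell$-tuples of clock values, so that $H_1=(m+1)^\ell$. Since $m\ge(\log^{(k)}n)^\varepsilon\ge1$, we can fix $\ell$ so that $H_1\ge d\log^{(k)}n$. By (1), $\exp_k(H_1)\ge n^d\ge\kappa$.

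After round $j<k$, the pointwise definitions in $C_j$ order the $d$-tuples of data elements. They compare the vectors

$$\big(c_0,\ c_1(a_1),\ \dots,\ c_d(a_1,\dots,a_d)\big)$$

strictly and lexicographically. This duplicate-free acyclic relation is the $\prec$ of round $j+1$. It has a path with at least $K$ nodes, so $H_{j+1}\ge\min(\kappa,2^{H_j})$.

By induction, $2^{H_k}\ge\min(2^\kappa,\exp_k(H_1))\ge\kappa$. Hence the last round has $K\le\kappa\le L/2$ and is faithful.

The final pointwise function receives $c_0$, $B_0,\dots,B_{d-1}$, $g(1)$ and $g(g(1)+1)$. It recovers the profile of the empty tuple and outputs the truth value of the sentence. On arguments for which the recovery fails, it outputs 0. □

**Proof of Theorem 17(2).** Lemmas 8 and 9 were proved in the presence of a clock. So the proof of Theorem 5 gives, for each $m$, two databases with a clock of length $m$ that the program does not separate. Each has $s_k$ data elements, and the program is wrong on one of them.

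We have $s_0=1$ and $s_{j+1}\le1+M+M^2s_j$, where $M=16(N_{j+1}+1)^4$. By Lemma 8, it follows that

$$s_{j+1}\le2^{(s_j+m+2)^{C}}$$

for a constant $C$ depending only on the program. By induction and (1), there is a constant $C'$ with $s_k\le\exp_k(m^{C'})$ for all $m\ge2$.

Put $\delta=1/C'$ and $m=\lfloor(\log^{(k)}n)^\delta\rfloor$. For large $n$ we have $m\ge2$ and $s_k\le n$. □

**Proof of Proposition 18.** Write the sentence $\varphi$ with $\neg$, $\wedge$ and $\forall$. Let $L=2^{(m+1)^\ell-1}$. By Lemma 12, the map $x\mapsto x^L$ is realizable by iterated squaring.

Assign to each subformula $\psi$ a realizable function $\tilde\psi$ with values in $[0,1]$ on data tuples. Atoms are exact, negation is $1-\tilde\psi$, conjunction is a product, and $\forall y\,\psi$ becomes

$$\Big(\frac1n\sum_{y\in\mathit{Data}}\tilde\psi\Big)^L.$$

The exact average is either 1 or at most $1-1/n$, and $x\mapsto x^L$ is $L$-Lipschitz on $[0,1]$. So a quantifier turns an error $\delta$ into an error of at most $L\delta+e^{-L/n}$. A conjunction at most adds the errors. If $\varphi$ has $s$ subformula occurrences, the final error is at most $(2L)^se^{-L/n}$.

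Since $m\ge(\log^{(1)}n)^\varepsilon\ge1$, we can fix $\ell$ so that $L$ is always at least $n^2$ and at least any prescribed constant. The error is then at most $(2L)^se^{-\sqrt L}<1/2$.

Hence $\varphi$ holds iff $2\tilde\varphi-1>0$. This is a comparison of the two counts in the numerator. □
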